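# The Optimal Rate of Bagging for Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple instance regression (MIR), a dataset is split into bags, and each bag discloses the label of one random, unidentified member. We determine how accurate linear regression with the instance-level loss can be when the bags are chosen by an aggregator that sees the labels. Agarwal, Makhija, Saket and Raghuveer bound the error by a $k$-means cost of the labels, and therefore propose clustering the labels. We show that clustering is not optimal. For $n$ instances in dimension $d$, noise variance $\sigma^2$ and $m$ equal bags, we give a polynomial-time mechanism with error $(1+\eta)\sigma^2d/n+O(\sigma^2/m^3)$, for any fixed $\eta>0$ and large enough $n/d$. It applies at bounded signal-to-noise ratio to every fixed design that surrounds the origin and satisfies a moment bound. We prove that on every design, no mechanism can improve the rate $m^{-3}$. In contrast, clustering the observed labels has error $\Omega(1/(m^2\log m))$, and clustering the expected labels has error $\Omega(1/m)$.

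## 1 Introduction

A supervised learner normally receives a label for each training instance. When labels are sensitive or expensive, it may instead receive the instances grouped into *bags*, with a single *bag-label* per bag. In learning from label proportions (LLP), the bag-label is the average of the labels in the bag. In multiple instance regression (MIR), it is the label of one member whose identity is withheld. A standard way to train on MIR data is to copy each bag-label to the whole bag and run ordinary regression. This is called the *instance-level loss*.

The bags are often formed by a trusted *aggregator*, which must respect a minimum bag size $k$. Its bagging is *label-agnostic* if it uses only the features, and *label-dependent* if it also uses the labels. Agarwal, Makhija, Saket and Raghuveer [1] asked which bagging gives the most accurate model. Their main theorem bounds the instance-level MIR error by the $k$-means cost of the expected labels. Minimizing that bound leads to sorting by label and cutting the list into consecutive bags.

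Minimizing an upper bound need not minimize the error. We ask for the smallest error that any bagging can achieve, and for an efficient mechanism that achieves it.

**Outline.** Section 1.2 defines the problem and states the results. With $m$ bags, the optimal cost of aggregation is of order $m^{-3}$, while the two forms of label clustering cost at least about $m^{-1}$ and $m^{-2}$. Section 2 presents and analyses our mechanism. It deliberately puts very different labels together, in bags whose feature vectors nearly cancel. Section 3 proves the lower bounds. Appendix A contains the proofs of the auxiliary statements.

### 1.1 Related Work

MIR is due to Ray and Page [12]. Chauhan et al. [3] prove generalization and hardness results for it. The closest work to ours is [1], whose model we use. It gives upper bounds only, and lists lower bounds as an open direction. Our references to its proofs are to the arXiv version.

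For LLP, Javanmard, Fahrbach and Mirrokni [9] derive the exact instance-level error, reduce an upper bound on it to one-dimensional $k$-means, and propose sorting by a model's predictions. Random LLP bags are analysed in [2, 10]. Our rate is governed by the random choice of the disclosed member, which has no counterpart in LLP. Sorting by the response has also been studied in microaggregation, where values are replaced by group means. Schmid and Schneeweiss [14] show that it biases least squares when the features are averaged too. Schmid [13] shows that ranking each variable separately loses no asymptotic efficiency.

Several ingredients of our mechanism are known. Super-bags, from which smaller bags are drawn, appear in [1]. Choosing a subset with prescribed totals is the aim of balanced sampling [5], and our rounding step is the pivotal method [4, 15]. The exponent $3$ is familiar from stratified Monte Carlo integration of smooth functions on an interval [7]. Sorted bags miss that rate because of the extreme labels. What is new here is a way to neutralize those labels without creating bias, together with a lower bound over all baggings.

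### 1.2 Our Results

The design $X\in\mathbb R^{n\times d}$ is fixed and has rank $d$. The labels are
$$y_i=\tilde y_i+\gamma_i,\qquad \tilde y_i=x_i^T\theta^*,\qquad \gamma_i\sim\mathcal N(0,\sigma^2)\text{ independently},\quad \sigma>0.$$
Let $k\ge2$ and $n=mk$. A *bagging* $B=\{B_l\}$ is a partition of $[n]$ into bags of size at least $k$. A *mechanism* is a possibly randomized map from $(X,y)$ to baggings. After $B$ is fixed, each bag independently releases the label $\overline y_l$ of a uniformly random member. Our mechanism produces bags of size exactly $k$, and our lower bounds over all mechanisms allow larger bags.

**Definition 1 (Instance-level loss).** The learner outputs
$$\hat\theta=\arg\min_\theta\ \frac1n\sum_l\sum_{i\in B_l}(\overline y_l-x_i^T\theta)^2 .$$

Let $\Sigma=X^TX/n$, $\|v\|_\Sigma^2=v^T\Sigma v$ and $z_i=\Sigma^{-1/2}x_i$. We measure utility by
$$\mathrm{Err}=\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2 .$$
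The Euclidean error lies between $\mathrm{Err}/\lambda_{\max}(\Sigma)$ and $\mathrm{Err}/\lambda_{\min}(\Sigma)$. The least-squares estimator $\hat\theta_{\rm LS}$, which sees all $n$ labels, has error $\sigma^2d/n$.

For $v\in\mathbb R^n$, let $\mathrm{KM}(B,v)$ be the sum of squared deviations of the $v_i$ from their bag means. Let $\mathrm{OPT}$ be the minimum of $\mathrm{KM}(B,\tilde y)$ over baggings with bags of size $k$. For such a bagging, chosen independently of the noise, Theorem 1 of [1] reads
$$\mathrm{Err}\le\frac{2\,\mathrm{KM}(B,\tilde y)+k\sigma^2d}{n}.\tag{1}$$
The constants are left unspecified in that theorem. Its proof has $\sigma^2d$ in place of $k\sigma^2d$, because it takes the squared operator norm of the label-copying matrix to be $1$ rather than $k$. Theorem 5(a) below shows that the factor $k$ cannot be dropped. The right side of (1) is always at least $\sigma^2d/m$.

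#### 1.2.1 Upper bounds

**Definition 2 (Regular design).** For $0<\beta\le1\le K$, the design is *$(\beta,K)$-regular* if

1. for every unit vector $u$, at least $\beta n$ instances satisfy $\langle z_i,u\rangle\ge\beta$, and
2. $\frac1n\sum_i\|z_i\|^6\le K^6d^3$.

We also write $\Theta_K=\{\theta:\frac1n\sum_i(x_i^T\theta)^6\le K^6\sigma^6\}$.

The first condition says that the features surround the origin. Membership in $\Theta_K$ bounds the signal-to-noise ratio. Centred Gaussian designs with any nonsingular covariance are $(1/4,4)$-regular with high probability once $n/d$ exceeds an absolute constant (Appendix A.6).

**Theorem 1.** *For all $\beta,K$ and $\eta\in(0,1]$ there is $C=C(\beta,K,\eta)$ with the following property. If $X$ is $(\beta,K)$-regular, $n\ge Cd$ and $\theta^*\in\Theta_K$, then for every bag size $k$, Algorithm 1 achieves*
$$\mathrm{Err}\le(1+\eta)\frac{\sigma^2d}{n}+\frac{C\sigma^2}{m^3}.$$

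The algorithm runs in polynomial time and is given only $X$, $y$ and $k$. The second term does not depend on the dimension. Without any regularity, the same algorithm matches the best value of (1) up to a constant factor, although it does not know $\tilde y$.

**Theorem 2.** *For every $X$ and $\theta^*$, Algorithm 1 achieves*
$$\mathrm{Err}\le\min\left\{\frac{4\,\mathrm{OPT}+(2k+6)\sigma^2d}{n},\ \ \frac{2\sigma^2d}{n}+\frac{2\max_i\|z_i\|^2\;\mathbb E(\max_iy_i-\min_iy_i)^2}{m^2}\right\}.$$

#### 1.2.2 A matching lower bound

**Theorem 3.** *Let $k\ge6$. For every $X$, every $\theta^*$ and every mechanism, even one that knows $\theta^*$,*
$$\mathrm{Err}\ge\frac{\min\{\sigma^2,\|\theta^*\|_\Sigma^2\}}{630\,m^3}.$$
*The same holds for any estimator $\sum_la_l\overline y_l$ whose coefficients $a_l\in\mathbb R^d$ are chosen before the disclosed members are drawn.*

The last sentence covers the aggregate-level loss of [1]. Theorems 1 and 3 determine the minimax rate for the instance-level loss.

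**Corollary 4.** *Let $X$ be $(\beta,K)$-regular, with $n/d$ sufficiently large in terms of $\beta$ and $K$. Up to factors depending only on $\beta$ and $K$,*
$$\inf_{\rm mechanisms}\ \sup_{\theta^*\in\Theta_K}\mathrm{Err}\ \asymp\ \sigma^2\left(\frac dn+\frac{k^3}{n^3}\right).$$
*If $d=o(n)$ and $k^3=o(dn^2)$, the left side is $(1+o(1))\sigma^2d/n$.*

#### 1.2.3 Limits of clustering

**Theorem 5.** *There is an absolute constant $\kappa>0$ such that the following hold.*

*(a) If $B$ is independent of the noise, then $\mathrm{Err}\ge\min\{\sigma^2,\|\theta^*\|_\Sigma^2\}/(2m)$.*

*(b) Suppose that $X$ satisfies condition 1 of Definition 2, that $\theta^*\ne0$, and that $m\ge m_0(\beta,\|\theta^*\|_\Sigma/\sigma)$. Then sorting the observed labels into consecutive bags of size $k$ has $\mathrm{Err}\ge\kappa\beta^2\sigma^2/(m^2\log 2m)$.*

*(c) Suppose that some unit vector $u$ has $\langle z_i,u\rangle\ge\beta$ for all $i$. Then every mechanism has $\mathrm{Err}\ge\kappa\beta^2\sigma^2/(m^2\log2m)$.*

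Part (a) covers every bagging to which (1) applies. This includes $k$-means on $\tilde y$ and all label-agnostic baggings. Part (c) shows that Theorem 1 needs the features to surround the origin. It applies with $\beta=1$ to any design that has an intercept column. For bounded $\|z_i\|$ and bounded signal-to-noise ratio, Theorem 2 matches the $m^{-2}$ term of (c) up to logarithmic factors.

For regular designs, $\|\theta^*\|_\Sigma\asymp\sigma$ with $\theta^*\in\Theta_K$, and large $m$, the results compare as follows.

| Bagging | Error | Error is $O(\sigma^2d/n)$ |
|---|---|---|
| Independent of the noise | $\Omega(\sigma^2/m)$ | only if $k=O(d)$ |
| $k$-means on observed labels | $\Omega(\sigma^2/(m^2\log m))$ | only if $k=O(\sqrt{dn\log n})$ |
| Algorithm 1 | $O(\sigma^2d/n+\sigma^2/m^3)$ | if and only if $k=O((dn^2)^{1/3})$ |

## 2 Utility analysis

After a change of coordinates and a rescaling, we assume in all proofs that $x_i=z_i$, $\Sigma=I$ and $\sigma=1$. The labels are almost surely distinct. We have $\sum_i\|z_i\|^2=nd$, and for all real $a_i$,
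$$\Big\|\sum_ia_iz_i\Big\|^2\le n\sum_ia_i^2.\tag{2}$$
We write $\phi$ for the standard normal density and $Q$ for its upper tail. The *width* of a set of instances is its largest label minus its smallest.

### 2.1 The exact error

Let $Y_i$ be the bag-label copied to instance $i$. Let $s_l=\sum_{i\in B_l}z_i$, and let $\mu_l$ and $v_l$ be the mean and variance of a uniformly drawn label of $B_l$. Then
$$\hat\theta=\frac1n\sum_iY_iz_i=\frac1n\sum_l\overline y_ls_l,\qquad\hat\theta_{\rm LS}=\frac1n\sum_iy_iz_i .$$
The bag-labels are independent given $y$ and $B$. So for any $\theta$ determined by $y$ and $B$,
$$\mathbb E\big[\|\hat\theta-\theta\|^2\mid y,B\big]=\Big\|\frac1n\sum_l\mu_ls_l-\theta\Big\|^2+\frac1{n^2}\sum_lv_l\|s_l\|^2.\tag{3}$$
Let $\mathcal E(B)$ denote (3) at $\theta=\hat\theta_{\rm LS}$. The aggregator can compute it. By (2), every bagging satisfies
$$\mathcal E(B)\le\frac2n\mathrm{KM}(B,y)\le\frac2n\|y\|^2.\tag{4}$$

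### 2.2 A balanced bagging approach

A bag adds little variance to (3) if either $v_l$ or $s_l$ is small. Clustering uses only the first option. We use the second for labels that lie in sparse regions. We put them in a *pool* whose features sum to nearly zero, and bag the pool at random.

The pool then contributes almost nothing to $\hat\theta$, which by itself would cause bias. To cancel the bias, we add to the pool a few instances from the middle of the label range. A linear program selects them.

> **Algorithm 1 (Balanced bagging).**
>
> **Input:** $X$, $y$, $k$.
>
> For positive integers $q,r,h\le n$ with $k\mid q$, and a threshold $w\ge0$, build a candidate as follows.
>
> 1. Sort the instances by label. Starting at the smallest nonnegative label and moving up, take $2h$ consecutive *super-bags* of size $q+r$. Moving outward on both sides, cut the other instances into consecutive *cells* of size $q$. Fewer than $2q$ instances are left over.
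> 2. Let $D_0$ consist of the leftover instances and all cells of width greater than $w$. Put $c_i=0$ for $i\in D_0$. For other $i$, let $c_i$ be the mean label of the cell or super-bag containing $i$.
> 3. Find $p\in[0,1]^n$, vanishing outside the super-bags, such that
> $$\sum_{i\in G}p_i=r,\qquad\sum_{i\in G}p_i(y_i-c_i)=0\qquad\text{for each super-bag }G,\tag{5}$$
> $$\sum_ip_iz_i=U:=-\sum_{i\in D_0}z_i,\qquad\sum_ip_ic_iz_i=V:=\sum_i(c_i-y_i)z_i.\tag{6}$$
> 4. Round $p$ to $\xi\in\{0,1\}^n$ by Lemma 6. The pool is $D=D_0\cup\{i:\xi_i=1\}$.
> 5. Each super-bag and each surviving cell now has $q$ instances outside $D$. Split these into $q/k$ bags. Split $D$ uniformly at random into bags of size $k$.
>
> Build a candidate for every $(q,r,h)$ and every $w$ that is zero or a cell width, skipping choices for which Step 1 or Step 3 is impossible. Add two more candidates: consecutive bags sorted by $y$, and consecutive bags sorted by $X\hat\theta_{\rm LS}$ with ties broken by index.
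>
> **Output:** the candidate with the smallest $\mathcal E(B)$.

The algorithm solves $O(n^4)$ linear programs with $n$ variables each. Every threshold $w\ge0$ gives the same $D_0$ as one of the thresholds tried. The analysis uses three lemmas, proved in Appendix A.

**Lemma 6 (Pivotal rounding).** *Let $p\in[0,1]^n$ be supported on disjoint groups, with an integer sum on each. In polynomial time one can draw $\xi\in\{0,1\}^n$ with the same group sums and with $\mathbb E\xi=p$, such that for all vectors $a_i$,*
$$\mathbb E\Big\|\sum_i(\xi_i-p_i)a_i\Big\|^2\le2\sum_ip_i\|a_i\|^2.$$

**Lemma 7 (Random bags).** *Fix the labels, and split a set $D$ of $N$ instances uniformly at random into bags of size $k$. Let $a^6=\frac1N\sum_D\|z_i\|^6$ and $b^6=\frac1N\sum_Dy_i^6$, with $a,b\ge0$. Then*
$$\Big(\mathbb E\Big\|\sum_DY_iz_i\Big\|^2\Big)^{1/2}\le\frac1k\Big\|\sum_Dy_iz_i\Big\|+2b\Big\|\sum_Dz_i\Big\|+5ab\sqrt N.$$

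**Lemma 8 (Narrow bags).** *Fix $w>0$. Let $W$ be the maximum of $\sum_l\|\sum_{i\in A_l}z_i\|^2$ over all families of disjoint sets $A_l$ of width at most $w$. Then $\mathbb EW\le4n^2w+64nd$.*

### 2.3 Feasibility of the linear program

Assume the hypotheses of Theorem 1, and put
$$H=K+3,\qquad L=K(2/\beta)^{1/6},\qquad\alpha=\beta\,\phi(L+1)/4 .$$
We fix three more constants in this order: a small $\rho\le\alpha/20$, a large $\Lambda\ge3/\alpha$, and a small $\epsilon<1$. Each depends only on $\beta,K,\eta$ and the earlier ones. We analyse the candidate with
$$q=k\Big\lceil\frac{(d^2n)^{1/3}}k\Big\rceil,\qquad r=\lceil\rho q\rceil,\qquad h=\Big\lfloor\frac{\alpha n}{8q}\Big\rfloor,\qquad w=\frac{\Lambda q}n .$$

In this subsection assume $q\le\epsilon n$. This implies $d/n\le\epsilon^{3/2}$ and $q\ge n^{1/3}\ge\epsilon^{-1/2}$. For small $\epsilon$ we therefore have
$$\rho q\le r\le2\rho q\le\frac{\alpha q}{10},\qquad h\ge\frac{\alpha n}{16q}.\tag{7}$$
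Let $\delta=q/(10n)$. The *grid intervals* are $[t\delta,(t+1)\delta)$ for $t=0,\dots,\lfloor1/\delta\rfloor-1$. The next lemma is also proved in Appendix A.

**Lemma 9.** *For small enough $\epsilon$, the following event $\mathcal G$ has probability at least $1-n^{-4}$.*

- *(G1) $\frac1n\sum_iy_i^6\le H^6$.*
- *(G2) Each grid interval contains at most $q/10$ labels.*
- *(G3) For each grid interval $I$ and each unit vector $u$, at least $\alpha q/10$ instances have $y_i\in I$ and $\langle z_i,u\rangle\ge\beta$.*

**Proposition 10.** *For large enough $\Lambda$, and then small enough $\epsilon$, the following hold on $\mathcal G$. The super-bags exist, have labels in $[0,1]$, and have width at most $w$. The system (5)–(6) is feasible, and $|D|\le2\rho n$.*

*Proof.* **The super-bags.** There are at least $5n/q$ grid intervals. By (G3) they contain at least $\alpha n/2\ge2h(q+r)$ labels in total. So the super-bags exist and their labels lie in grid intervals. A super-bag has at most $2q$ members, so its label range contains at most $20/\alpha$ whole grid intervals. Its width is thus at most $(20/\alpha+2)\delta\le w$.

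**The targets are small.** By (G1), at most $nH^2/\Lambda$ labels lie outside $[-\sqrt\Lambda,\sqrt\Lambda]$. The cells containing such labels cover at most $nH^2/\Lambda+2q$ instances. The other cells have disjoint ranges inside this interval, so at most $2\sqrt\Lambda/w$ of them are wider than $w$. Hence
$$\nu_0:=|D_0|/n\le H^2/\Lambda+2/\sqrt\Lambda+4\epsilon .$$
Outside $D_0$ we have $|c_i-y_i|\le w\le\Lambda\epsilon$. By (2), Hölder's inequality and (G1),
$$\|U\|\le n\nu_0^{1/2},\qquad\|V\|\le n(H\nu_0^{1/3}+\Lambda\epsilon).$$
Taking $\Lambda$ large and then $\epsilon$ small gives
$$\nu_0\le\rho,\qquad\|U\|+\|V\|\le\beta\rho\alpha^2n/320.\tag{8}$$
In particular, the pool will have size $|D_0|+2hr\le2\rho n$.

**One super-bag.** We claim that for each super-bag $G$ and each $g$ with $\|g\|\le\beta$, some $p\in[0,1]^G$ satisfies (5) and $\sum_Gp_iz_i=rg$.

Let $y_{\min}$, $c$ and $y_{\max}$ be the smallest, mean and largest label of $G$. The interval $[y_{\min},y_{\min}+4\delta]$ meets at most five grid intervals. By (G2) it contains at most half of the labels of $G$, so $c\ge y_{\min}+2\delta$. Thus $[y_{\min},c]$ contains a whole grid interval, all of whose instances belong to $G$. The same holds for $[c,y_{\max}]$.

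Let $G^-$ and $G^+$ be the members of $G$ with label at most $c$ and at least $c$. By (G3) and (7), each of the two compact convex sets
$$\Big\{\frac1r\sum_{i\in G^\pm}p_iz_i\ :\ p\in[0,1]^{G^\pm},\ \sum_ip_i=r\Big\}$$
has support function at least $\beta$ in every unit direction. Both therefore contain $g$. The corresponding weights $p^-$ and $p^+$ satisfy
$$\sum_ip^-_i(y_i-c)\le0\le\sum_ip_i^+(y_i-c).$$
A convex combination of them proves the claim.

**All super-bags.** Let $\bar c_1,\bar c_2\in[0,1]$ be the mean labels of the first $h$ and the last $h$ super-bags. Their difference is an average of gaps between labels that are $h(q+r)$ positions apart. By (G2), the closed interval between two such labels meets at least $10h$ grid intervals. So
$$\bar c_2-\bar c_1\ge(10h-2)\delta\ge8h\delta\ge\alpha/20 .$$
Define
$$g_1=\frac{\bar c_2U-V}{rh(\bar c_2-\bar c_1)},\qquad g_2=\frac{V-\bar c_1U}{rh(\bar c_2-\bar c_1)}.$$
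By (7), the denominator is at least $\rho\alpha^2n/320$. By (8), both vectors have norm at most $\beta$. Apply the claim with $g_1$ in the first $h$ super-bags and with $g_2$ in the others. Then
$$\sum_ip_iz_i=rh(g_1+g_2)=U,\qquad\sum_ip_ic_iz_i=rh(\bar c_1g_1+\bar c_2g_2)=V.\qquad\square$$

### 2.4 Regular designs

*Proof (of Theorem 1).* If $q>k$, then $q\le2(d^2n)^{1/3}$, which is at most $\epsilon n$ when $C$ is large. So $q>\epsilon n$ forces $q=k$ and $m<1/\epsilon$. In that case (4) gives $\mathrm{Err}\le2+4(K^2+1)\le C/m^3$ for large $C$. From now on assume $q\le\epsilon n$.

Fix $y\in\mathcal G$ and consider the candidate of Section 2.3, with any feasible $p$. Write $\|T\|_{L^2}=(\mathbb E[\|T\|^2\mid y])^{1/2}$. By the second equation in (6),
$$n(\hat\theta-\hat\theta_{\rm LS})=\underbrace{\sum_{i\in D}Y_iz_i}_{T_1}+\underbrace{\sum_{i\notin D}(Y_i-c_i)z_i}_{T_2}+\underbrace{\sum_i(p_i-\xi_i)c_iz_i}_{T_3}.$$

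**The pool and the rounding.** The number $\nu=|D|/n\le2\rho$ is determined by $y$, and $\sum_ip_i\le\nu n$. Hölder's inequality gives $\sum_ip_i\|z_i\|^2\le K^2\nu^{2/3}nd$. By the first equation in (6), $\sum_Dz_i=\sum_i(\xi_i-p_i)z_i$. Since $0\le c_i\le1$ on the super-bags, Lemma 6 yields
$$\|T_3\|_{L^2},\ \Big\|\sum_Dz_i\Big\|_{L^2}\ \le\ \sqrt2K\nu^{1/3}\sqrt{nd}.$$
We also have
$$\sum_Dy_iz_i=\sum_{i\notin D}(c_i-y_i)z_i-T_3,$$
and by (2) the sum on the right has norm at most $nw$. Now apply Lemma 7 conditionally on $\xi$, where $a\le K\sqrt d\,\nu^{-1/6}$ and $b\le H\nu^{-1/6}$. This gives
$$\|T_1\|_{L^2}+\|T_3\|_{L^2}\le\frac{nw}k+11KH(2\rho)^{1/6}\sqrt{nd}.\tag{9}$$

**The other bags when $q>k$.** By (2), $\|T_2\|\le nw$. In this case
$$w\le2\Lambda(d/n)^{2/3}\le2\Lambda\epsilon^{1/4}\sqrt{d/n}.$$

**The other bags when $q=k$.** Now $w=\Lambda/m$, and $w/k=\Lambda/n\le\Lambda\epsilon^{3/4}\sqrt{d/n}$. Each bag $B_l$ outside the pool is a whole cell or the remainder of a super-bag. Let $c^{(l)}$ be the common value of $c_i$ on it. Summing over these bags,
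$$T_2=\sum_l(\mu_l-c^{(l)})s_l+\sum_l(\overline y_l-\mu_l)s_l .$$
For a cell, $\mu_l=c^{(l)}$. For the remainder of a super-bag $G$, (5) gives
$$\mu_l-c^{(l)}=\frac1k\sum_{i\in G}(p_i-\xi_i)(y_i-c_i).$$
By Lemma 6, this has second moment at most $2rw^2/k^2\le2w^2/k$. By (2), the first sum in $T_2$ has second moment at most $2n^2w^2/k\le2\Lambda^2\epsilon n$.

Given the bagging, the second sum has second moment $\sum_lv_l\|s_l\|^2\le w^2W$. The variable $W$ depends only on $y$, and Lemma 8 gives
$$\frac{w^2\,\mathbb EW}{n^2}\le\frac{4\Lambda^3}{m^3}+64\Lambda^2\epsilon^2\,\frac dn .$$

**Combining the bounds.** The output $B$ has $\mathcal E(B)$ no larger than that of the candidate. Averaging over $y\in\mathcal G$, both cases give
$$\big(\mathbb E[\mathcal E(B)1_{\mathcal G}]\big)^{1/2}\le11\big(KH(2\rho)^{1/6}+\Lambda\epsilon^{1/4}\big)\sqrt{\frac dn}+\frac{2\Lambda^{3/2}}{m^{3/2}}.$$
Since $\mathbb E(\|y\|^2/n)^2\le H^4$, inequality (4), Lemma 9 and Cauchy–Schwarz give
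$$\mathbb E[\mathcal E(B)1_{\mathcal G^c}]\le2H^2/n^2\le2H^2\epsilon^{3/2}d/n.$$
Choose $\rho$ small, then $\Lambda$ as in Proposition 10, and then $\epsilon$ small. We obtain
$$\mathbb E\|\hat\theta-\hat\theta_{\rm LS}\|^2=\mathbb E\,\mathcal E(B)\le\frac{\eta^2}6\cdot\frac dn+\frac{8\Lambda^3}{m^3}.$$
The theorem follows from $\mathrm{Err}\le(1+\frac\eta2)\frac dn+(1+\frac2\eta)\,\mathbb E\,\mathcal E(B)$. $\square$

### 2.5 Arbitrary designs

*Proof (of Theorem 2).* We have $\mathrm{Err}\le2d/n+2\,\mathbb E\,\mathcal E(B)$, so it suffices to bound $\mathbb E\,\mathcal E$ for the two sorted candidates.

When sorting by $y$, we have $\sum_i|Y_i-y_i|\le k(\max_iy_i-\min_iy_i)$. The triangle inequality gives the second bound.

Let $B'$ be the bagging sorted by $\hat y=X\hat\theta_{\rm LS}$. The residual $e=y-\hat y$ is independent of $\hat y$, has mean zero, and has covariance at most $I$. Let $\pi_l$ be the disclosed member of $B'_l$. Since $\sum_ie_iz_i=0$,
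$$n(\hat\theta-\hat\theta_{\rm LS})=\sum_l\sum_{i\in B'_l}(\hat y_{\pi_l}-\hat y_i)z_i+\sum_le_{\pi_l}s_l.$$
Given $\hat y$ and $\pi$, the last sum has mean zero and second moment at most $\sum_l\|s_l\|^2\le knd$. By (2), the first sum has second moment at most $2n\,\mathbb E\,\mathrm{KM}(B',\hat y)$.

Sorting minimizes $\mathrm{KM}(\cdot,\hat y)$ among baggings with bags of size $k$, because its bag sums majorize those of any other such bagging. If $B^*$ attains $\mathrm{OPT}$, then
$$\mathbb E\,\mathrm{KM}(B',\hat y)\le\mathbb E\,\mathrm{KM}(B^*,\hat y)\le\mathrm{OPT}+\mathbb E\|\hat y-\tilde y\|^2=\mathrm{OPT}+d.$$
Here we used that $\mathbb E\hat y=\tilde y$ and that $\mathrm{KM}(B^*,\cdot)$ is the squared norm of an orthogonal projection. Hence $\mathbb E\,\mathcal E(B')\le(2\,\mathrm{OPT}+(k+2)d)/n$. $\square$

## 3 Lower bounds

### 3.1 All mechanisms

**Lemma 11.** *Let $\overline y_l$ be independent, with means $\mu_l$ and variances $v_l>0$. For any fixed vectors $a_l$,*
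$$\mathbb E\Big\|\sum_la_l\overline y_l-\theta^*\Big\|^2\ge\frac{\|\theta^*\|^2}{1+\sum_l\mu_l^2/v_l}.$$

*Proof.* Assume $\theta^*\ne0$ and put $b_l=\langle a_l,\theta^*\rangle/\|\theta^*\|^2$. Projecting on $\theta^*$ bounds the left side below by $\|\theta^*\|^2R$, where
$$R=\Big(1-\sum_lb_l\mu_l\Big)^2+\sum_lb_l^2v_l.$$
Write $1=(1-\sum_lb_l\mu_l)+\sum_l(b_l\sqrt{v_l})(\mu_l/\sqrt{v_l})$. Cauchy–Schwarz gives $1\le R\,(1+\sum_l\mu_l^2/v_l)$. $\square$

Let $j=\lfloor k/2\rfloor$, and let $\Delta_i$ be the distance from $y_i$ to its $j$-th nearest neighbour among the other labels. These distances do not depend on the bagging.

**Lemma 12.** *Every bag satisfies $|B_l|\,v_l\ge\frac14\sum_{i\in B_l}\Delta_i^2$.*

*Proof.* We have $|B_l|v_l=\frac1{2|B_l|}\sum_{i,i'\in B_l}(y_i-y_{i'})^2$. For each $i\in B_l$, at least $|B_l|-j\ge|B_l|/2$ members $i'$ satisfy $|y_i-y_{i'}|\ge\Delta_i$. $\square$

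*Proof (of Theorem 3).* By Cauchy–Schwarz,
$$\mu_l^2\le\frac1{|B_l|^2}\Big(\sum_{i\in B_l}\Delta_i^2\Big)\Big(\sum_{i\in B_l}\frac{y_i^2}{\Delta_i^2}\Big).$$
Together with Lemma 12, this shows that every bagging satisfies
$$\sum_l\frac{\mu_l^2}{v_l}\le S:=\frac4k\sum_{i=1}^n\frac{y_i^2}{\Delta_i^2}.$$
Given $y_i$, each other label independently falls within distance $t$ of it with probability at most $0.8t$. For $k\ge6$ we have $j\ge3$ and $j\ge3k/7$. Therefore
$$\mathbb P[\Delta_i\le t\mid y_i]\le\min\Big\{1,\binom nj(0.8t)^j\Big\}\le\min\{1,(5.1\,mt)^3\}.$$
Integrating gives $\mathbb E[\Delta_i^{-2}\mid y_i]\le3(5.1m)^2$, so $\mathbb ES\le313\,m^3(1+\|\theta^*\|^2)$.

Apply Lemma 11 conditionally on $y$, $B$ and the coefficients, and then use Jensen's inequality:
$$\mathrm{Err}\ge\frac{\|\theta^*\|^2}{1+\mathbb ES}\ge\frac{\min\{1,\|\theta^*\|^2\}}{630\,m^3}.\qquad\square$$

### 3.2 Clustering and one-sided designs

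Let $A$ be the set of instances with the $k$ largest labels. We use the standard bounds $t\le\phi(t)/Q(t)\le\max\{t,0\}+1$.

**Lemma 13.** *With probability at least $1/44$, we have $\sum_{i\in A}\Delta_i^2\ge\kappa'k/\log2m$, where $\kappa'>0$ is an absolute constant.*

*Proof.* Choose $\lambda$ with $\sum_iQ(\lambda-\tilde y_i)=j/2$. Put $t_0=\sqrt{2\log12m}$ and $\zeta=1/(t_0+2)$.

The terms of this sum that are at least $j/(4n)$ add up to at least $j/4$. Since $j/(4n)\ge1/(12m)$, each of them has $\lambda-\tilde y_i\le t_0$. The upper bound on $\phi/Q$ then gives $Q(\lambda+\zeta-\tilde y_i)\ge Q(\lambda-\tilde y_i)/e$ for these terms.

Call $i$ *isolated* if $y_i>\lambda+\zeta$ and fewer than $j$ other labels exceed $\lambda$. The second event is independent of the first and has probability at least $1/2$, by Markov's inequality. So the expected number of isolated instances is at least $j/(8e)$. There are never more than $j$ of them. Hence with probability at least $1/(16e)>1/44$ there are at least $j/(16e)$. Each isolated $i$ belongs to $A$ and has $\Delta_i\ge\zeta$. $\square$

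*Proof (of Theorem 5).* **(a)** Condition on $B$ but not on $y$. The bag-labels are then independent, with variance at least $1$. Their means $\tilde\mu_l$ satisfy $\sum_l\tilde\mu_l^2\le\|\tilde y\|^2/k=m\|\theta^*\|^2$. Lemma 11 gives $\mathrm{Err}\ge\|\theta^*\|^2/(1+m\|\theta^*\|^2)$, which implies the claim.

**(b)** The set $A$ is one of the bags. We first show that its feature sum is large. Let $\tau=\beta\|\theta^*\|$. For $m>20$, choose $\lambda$ with $\sum_iQ(\lambda-\tilde y_i)=20k$, and put $t=\lambda-\tau$. By the Chernoff bound, all labels in $A$ exceed $\lambda$ with probability at least $1-e^{-18}$.

At least $\beta n$ instances have $\tilde y_i\ge\tau$, so $Q(t)\le20/(\beta m)$. Thus $t\to\infty$ as $m\to\infty$. For $t>0$ and $x\ge0$ we have $xQ(t+x)\le xe^{-tx}Q(t)\le Q(t)/t$. Consequently
$$\mathbb E\sum_{i:\,y_i>\lambda}(\tau-\tilde y_i)_+\le\frac{nQ(t)}t\le\frac{20k}{\beta t}.$$
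By Markov's inequality, for $m\ge m_0$ we have $\sum_A\tilde y_i\ge\tau k/2$ with probability at least $0.99$. On that event $\|\sum_Az_i\|\ge\beta k/2$.

By Lemmas 12 and 13, with probability at least $1/44$ the label variance of $A$ is at least $\kappa'/(4\log2m)$. Both events hold with probability at least $0.01$. The variance term of (3) gives the claim.

**(c)** Every bag has $\|s_l\|\ge\beta|B_l|$. By Lemma 12,
$$\sum_lv_l\|s_l\|^2\ge\frac{\beta^2k}4\sum_i\Delta_i^2.$$
Now apply Lemma 13 and (3). $\square$

## 4 Conclusion

On regular designs with bounded signal-to-noise ratio, the minimax error of instance-level MIR is of order $\sigma^2(d/n+m^{-3})$, and a polynomial-time mechanism attains it. In fixed dimension, bags of size $o(n^{2/3})$ therefore cost nothing asymptotically. Clustering the observed labels already loses accuracy at bag sizes slightly above $\sqrt n$.

Our constant $C$ is large, since it grows with $1/\alpha$, and we have not determined the right dependence on the signal-to-noise ratio. Like plain label clustering, Algorithm 1 is not label-differentially private. The optimal rates under that constraint, and for generalized linear models, are left open.

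## A Missing proofs

### A.1 Pivotal rounding

*Proof (of Lemma 6).* If a group has a fractional coordinate, it has two, say $i$ and $i'$. Add $t$ to $p_i$ and subtract it from $p_{i'}$. Here $t$ takes the two extreme values that keep both coordinates in $[0,1]$, with probabilities that make its mean zero. Each step makes a coordinate integral, so after at most $n$ steps this martingale ends at some $\xi\in\{0,1\}^n$.

A step adds
$$\mathbb Et^2\,\|a_i-a_{i'}\|^2\le2\,\mathbb Et^2\,(\|a_i\|^2+\|a_{i'}\|^2)$$
to the variance of $\sum_ip_ia_i$. It lowers the expectation of $\sum_ip_i(1-p_i)\|a_i\|^2$ by $\mathbb Et^2\,(\|a_i\|^2+\|a_{i'}\|^2)$. The latter quantity starts at no more than $\sum_ip_i\|a_i\|^2$ and ends at zero. Summing over the steps proves the lemma. $\square$

### A.2 Random bags

By the variance of a random vector $T$ we mean $\mathbb E\|T-\mathbb ET\|^2$. For a uniform permutation $\pi$ of $M\ge2$ elements, the variance of $\sum_ia_ib_{\pi(i)}$ is [8]
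$$\frac1{M-1}\sum_i\|a_i-\bar a\|^2\sum_i(b_i-\bar b)^2\le\frac2M\sum_i\|a_i\|^2\sum_ib_i^2.\tag{10}$$
For $M=1$ the variance is zero. Taking $b$ to be an indicator in the exact formula shows that the sum of the $a_i$ over a uniform subset of fixed size has variance at most $\sum_i\|a_i\|^2$.

*Proof (of Lemma 7).* The set $P$ of disclosed members is a uniform subset of $D$ of size $N/k$. Let $\bar y_P$ be its mean label, and let $z_i'=z_i-\frac1N\sum_{i'\in D}z_{i'}$. Then
$$\sum_DY_iz_i=\bar y_P\sum_Dz_i+\sum_Py_iz_i'-\bar y_P\sum_Pz_i'+\sum_{D\setminus P}(Y_i-\bar y_P)z_i'.$$
We bound the $L^2$ norm of each term. We use $\bar y_P^2\le\frac kN\sum_Py_i^2$, whose mean is at most $b^2$, and $\sum_D\|z_i'\|^2\le a^2N$.

1. The first term has $L^2$ norm at most $b\|\sum_Dz_i\|$.
2. The second term has mean $\frac1k\sum_Dy_iz_i'$, of norm at most $\frac1k\|\sum_Dy_iz_i\|+b\|\sum_Dz_i\|$. Its variance is at most $\sum_Dy_i^2\|z_i'\|^2\le4a^2b^2N$, by Hölder's inequality.
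3. Given $i\in P$, the sum $\sum_Pz'$ has mean $(1-\frac{N/k-1}{N-1})z_i'$ and variance at most $\sum_{i'\ne i}\|z'_{i'}\|^2$. Its conditional second moment is therefore at most $a^2N$. The third term has second moment at most
$$\frac1N\sum_{i\in D}y_i^2\ \mathbb E\Big[\big\|\textstyle\sum_Pz'\big\|^2\ \Big|\ i\in P\Big]\le a^2b^2N.$$
4. Given $P$, the values $(Y_i)_{i\in D\setminus P}$ are a uniform arrangement of $k-1$ copies of each disclosed label. The fourth term has conditional mean zero. By (10), its second moment is at most $2a^2b^2N$.

Adding the four bounds and using $2+1+\sqrt2\le5$ completes the proof. $\square$

### A.3 Narrow bags

We use two standard facts about independent uniform signs $\varepsilon_i$. *Symmetrization* states that for independent $y_i$ and a family of functions $f_{i,u}$,
$$\mathbb E\sup_u\Big|\sum_i\big(f_{i,u}(y_i)-\mathbb Ef_{i,u}(y_i)\big)\Big|^2\le4\,\mathbb E\sup_u\Big|\sum_i\varepsilon_if_{i,u}(y_i)\Big|^2.$$
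*Contraction* [11, Theorem 4.12] states that for bounded $\mathcal T\subset\mathbb R^n$,
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_i|t_i|\Big|^2\le4\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|^2.$$

*Proof (of Lemma 8).* For $t\in\mathbb Z$, let $I_t=[tw,(t+2)w)$ and
$$M_t=\sup_{\|u\|\le1}\sum_{i:\,y_i\in I_t}|\langle z_i,u\rangle|.$$
Assign each set $A_l$ to one interval $I_t$ that contains all its labels. Any signed sum of the feature sums of the sets assigned to $I_t$ has norm at most $M_t$. Averaging its square over the signs shows that their squared norms add up to at most $M_t^2$. Hence $W\le\sum_tM_t^2$.

Let $\pi_{it}=\mathbb P[y_i\in I_t]\le w$. For each $u$, Cauchy–Schwarz bounds the mean of the sum defining $M_t$ by $(nw\sum_i\pi_{it})^{1/2}$. By the two facts above, the largest deviation from this mean has second moment at most
$$16\,\mathbb E\Big\|\sum_i\varepsilon_i1[y_i\in I_t]z_i\Big\|^2=16\sum_i\pi_{it}\|z_i\|^2.$$
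So $\mathbb EM_t^2\le2nw\sum_i\pi_{it}+32\sum_i\pi_{it}\|z_i\|^2$. Sum over $t$, using $\sum_t\pi_{it}=2$. $\square$

### A.4 The event $\mathcal G$

*Proof (of Lemma 9).* The function $\|\gamma\|_6$ is $1$-Lipschitz and has mean at most $(15n)^{1/6}$. By Gaussian concentration, it exceeds $3n^{1/6}$ with probability at most $e^{-n^{1/3}}$. Otherwise (G1) holds.

The expected number of labels in a grid interval is at most $n\delta/2=q/20$. By the Chernoff bound, (G2) fails for that interval with probability at most $e^{-q/60}\le e^{-\alpha q/40}$.

Let $J_u=\{i:\langle z_i,u\rangle\ge\beta\}$. Since $\theta^*\in\Theta_K$, at most $\beta n/2$ instances have $|\tilde y_i|>L$. So at least $\beta n/2$ members of $J_u$ each fall in a given grid interval with probability at least $\delta\phi(L+1)$. The expected count is at least $\alpha q/5$, and the count falls below $\alpha q/10$ with probability at most $e^{-\alpha q/40}$.

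Halfspaces have VC dimension $d+1$, so by the Sauer–Shelah lemma there are at most $(en/d)^{2d}$ distinct sets $J_u$. There are at most $10n$ grid intervals. Therefore
$$\mathbb P[\mathcal G^c]\le e^{-n^{1/3}}+20n\,(en/d)^{2d}e^{-\alpha q/40}.$$
Now $q\ge d(n/d)^{1/3}$, $\log n\le d\log(en/d)$ and $n/d\ge\epsilon^{-3/2}$. So the right side is at most $n^{-4}$ for small $\epsilon$. $\square$

### A.5 The minimax rate

*Proof (of Corollary 4).* The upper bounds follow from Theorem 1, since $\eta$ is arbitrary. For the lower bounds, let
$$F(\theta)=\Big(\frac1n\sum_i\langle z_i,\theta\rangle^6\Big)^{1/6}\ge\|\theta\|.$$
Then $\Theta_K=\{F\le K\}$ is closed and convex.

Draw $\theta^*\sim\mathcal N(0,(nd)^{-1/2}I)$. Any randomized function of $y$ has Bayes risk at least $d/(n+\sqrt{nd})$, the trace of the posterior covariance. Apply this to the projection of $\hat\theta$ on $\Theta_K$. For $\theta^*\in\Theta_K$, projecting does not increase the loss. For $\theta^*\notin\Theta_K$, the loss after projecting is at most $(K+\|\theta^*\|)^2\le4F(\theta^*)^6/K^4$. Since $\mathbb EF(\theta^*)^6\le15K^6(d/n)^{3/2}$,
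$$\sup_{\Theta_K}\mathrm{Err}\ge\frac dn\Big(1-61K^2\sqrt{d/n}\Big).$$

A uniformly random unit vector $u$ satisfies $\mathbb E\langle z,u\rangle^6\le15\|z\|^6/d^3$. So some unit vector has $F(u)\le2K$, and then $u/2\in\Theta_K$. For $k\ge6$, Theorem 3 gives $\sup_{\Theta_K}\mathrm{Err}\ge1/(2520\,m^3)$. For $k\le5$, the term $k^3/n^3$ is $O(d/n)$. $\square$

### A.6 Gaussian designs

Regularity is unchanged by invertible linear maps of the features, so let the $x_i$ be independent $\mathcal N(0,I)$ vectors. When $n/d$ exceeds an absolute constant, the following three events hold together with probability $1-O(1/n)$.

- $\frac14I\preceq\Sigma\preceq4I$, by the singular value bounds for Gaussian matrices [6].
- For every unit vector $v$, the halfspace $\{\langle x,v\rangle\ge1/2\}$ contains at least $n/4$ instances. Its Gaussian measure exceeds $0.3$, so this follows from uniform convergence over halfspaces [6].
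- $\frac1n\sum_i\|x_i\|^6\le16d^3$, by Chebyshev's inequality and $\mathbb E\|x\|^6\le15d^3$.

On these events, $\|z_i\|\le2\|x_i\|$. Also $\langle z_i,u\rangle=\langle x_i,\Sigma^{-1/2}u\rangle$, and $\|\Sigma^{-1/2}u\|\ge1/2$ for every unit vector $u$. Hence $X$ is $(1/4,4)$-regular. By Chebyshev's inequality again, any fixed $\theta^*$ with $\|\theta^*\|\le K\sigma/2$ lies in $\Theta_K$ with probability $1-O(1/n)$.
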